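# Counting Equations to Certify Refined Pareto Stationarity in Multi-Objective Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-objective optimization, each objective often depends on only a few variables. Hu and Yu (2025) used this sparsity to define Refined Pareto Stationarity (RPS), a condition checked on one block of variables at a time. Their main theorem says that RPS implies Pareto stationarity. Its proof rescales multipliers along a rooted tree and treats vanishing multipliers by a separate pruning argument. In this work, we prove the theorem in one paragraph. The required multiplier solves a homogeneous linear system with fewer equations than unknowns, and taking absolute values makes any solution nonnegative. The argument needs no traversal, case distinction or theorem of the alternative. It also leads to a direct proof that RPS implies Pareto optimality under partial strict convexity, and to a version of the theorem for approximately stationary points.

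## 1 Introduction

Multi-objective optimization (MOO) asks for parameters that do well on several objectives at once. Gradient methods for it, such as the Multiple Gradient Descent Algorithm (MGDA), look for a *Pareto stationary* point, where some convex combination of the gradients vanishes. When the variables are split into blocks, one may instead ask for a vanishing combination in each block. The weights then vary from block to block, and in general no single choice works for all of them.

Hu and Yu (2025) showed how to choose the blocks so that a single choice does exist. They merge variables until the bipartite graph between objectives and blocks is a forest, and call a point *refined Pareto stationary* if it is stationary in every resulting block. Their Theorem 1 states that such a point is Pareto stationary. This is the substantial half of the chain

$$\text{Pareto optimal}\ \Longrightarrow\ \text{refined Pareto stationary}\ \Longrightarrow\ \text{Pareto stationary},$$

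and both their optimality theorem and their convergence corollary rely on it.

In this work, we derive the theorem from a count. We look for global weights that are proportional to the given weights on each block. This is a linear system with **one unknown per vertex** of the forest and **one equation per edge**, so it has a nonzero solution. Each equation makes one unknown a nonnegative multiple of another, so the signs of the solution can be dropped.

Our contributions are as follows:

- We give a short, self-contained proof of the main theorem of Hu and Yu, with no added assumption (Theorem 1).
- We deduce their optimality theorem from one application of it, in place of their block-by-block iteration (Theorem 2).
- We show that the same proof bounds the usual stationarity measure by the blockwise one (Corollary 1).

## 2 Related Works

**Blockwise MOO.** MGDA is due to Mukai (1980), Fliege and Svaiter (2000) and Désidéri (2012). Stationarity in each block of an arbitrary partition does not imply Pareto stationarity (Hu and Yu, 2025, Example 2). The recent block coordinate methods of Santa Cruz Calderón et al. (2026) and Amaral et al. (2026) handle this obstacle by adding steps in all the variables.

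**The original proof.** The only earlier proof of Theorem 1 that we know is that of Hu and Yu (2025, Appendix A). It first shows that two blocks share at most one objective, passes to a connected component, and sorts the blocks by distance from a root. It then rescales the multipliers in that order, traces ancestors to show that none is rescaled twice, and takes their coordinatewise maximum. Since rescaling divides by multipliers, a further iterative reduction removes those that vanish. We keep their goal of making the block multipliers agree up to scale, and replace all of these steps.

**Combining local distributions.** Read as probabilities, the block multipliers are posteriors and the global multiplier is a common prior. Rodrigues-Neto (2009) characterized the existence of a common prior by equations along cycles. Hellman and Samet (2012) studied information structures for which a common prior exists whatever the posteriors are. Our linear system also has the form of detailed balance equations, which classically can be solved for an irreducible Markov chain on a tree (Kelly, 1979, Chapter 1). Passing to absolute values is familiar from the linear-algebra proof that a stochastic matrix has a stationary distribution.

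We therefore claim neither the compatibility of distributions on a forest nor the individual devices as new. Our contribution is their use in a proof of Theorem 1 that treats all forests and all patterns of zero multipliers at once. That proof uses no result from the works above.

## 3 Preliminaries

We recall the definitions, following Hu and Yu (2025).

### 3.1 Pareto Optimality and Stationarity

Let $f_1,\dots,f_m:\mathbb R^d\to\mathbb R$ be differentiable objectives to be minimized. Write $\mathbf f=(f_1,\dots,f_m)$, $[m]=\{1,\dots,m\}$ and $\Delta=\{\mathbf x\in\mathbb R^m:\mathbf x\ge \mathbf 0,\ \sum_i x_i=1\}$. Vectors are compared componentwise, and norms are Euclidean.

**Definition 1** (Optimality and stationarity). *A point $\mathbf w$ is Pareto optimal if $\mathbf f(\mathbf z)\le\mathbf f(\mathbf w)$ implies $\mathbf f(\mathbf z)=\mathbf f(\mathbf w)$. It is Pareto stationary if $\sum_i x_i\nabla f_i(\mathbf w)=\mathbf 0$ for some $\mathbf x\in\Delta$.*

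### 3.2 Partitions and Their Dependency Graphs

Let $\mathcal P=\{P_1,\dots,P_k\}$ partition the variables into blocks, and let $\nabla_j$ denote the partial gradient in block $P_j$. Put

$$F_j=\{i\in[m]: f_i\text{ depends on some variable in }P_j\},$$

so that $\nabla_jf_i=\mathbf 0$ for $i\notin F_j$. The *dependency graph* $G_{\mathcal P}$ is the simple bipartite graph on the $m$ objectives and the $k$ blocks, with an edge between $f_i$ and $P_j$ whenever $i\in F_j$.

**Definition 2** (Blockwise stationarity). *A point $\mathbf w$ is $\mathcal P$-stationary if for every $j\in[k]$ there is a multiplier $\boldsymbol\lambda^j\in\Delta$, vanishing outside $F_j$, such that*

$$\sum_{i\in F_j}\lambda^j_i\,\nabla_jf_i(\mathbf w)=\mathbf 0.\tag{1}$$

The procedure REFINED_PARTITION of Hu and Yu starts from singleton blocks. As long as $G_{\mathcal P}$ has a cycle, it merges the blocks on that cycle. Each merge reduces the number of blocks, so the procedure stops, and by its stopping rule the final graph is a forest. A point is *refined Pareto stationary* if it is $\mathcal P$-stationary for this final partition.

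## 4 Illustrative Examples

The first example shows why zero multipliers obstruct rescaling but do not affect a count.

**Example 1.** Let $f_1=(w_1-1)^2$, $f_2=w_1^2+w_2^2$ and $f_3=(w_2-1)^2$, with singleton blocks. The graph is a path on five vertices. Every $\mathbf w=(a,b)\in[0,1]^2$ satisfies (1), with $\boldsymbol\lambda^1=(a,1-a,0)$ and $\boldsymbol\lambda^2=(0,1-b,b)$. Asking that $\mathbf x$ agree with $t_j\boldsymbol\lambda^j$ on each $F_j$ gives

$$x_1=at_1,\qquad x_2=(1-a)t_1,\qquad x_2=(1-b)t_2,\qquad x_3=bt_2.$$

Fixing $t_1=1$ and propagating gives $t_2=(1-a)/(1-b)$, which breaks down at $b=1$. Indeed, $a<b=1$ forces $t_1=0$. Yet these are four homogeneous equations in five unknowns, so a nonzero solution exists for all $a$ and $b$.

The second example shows that the conclusion can fail once there are as many edges as vertices.

**Example 2.** Let $f_1=w_1^2+w_2^2$ and $f_2=(w_2-1)^2+(w_3-1)^2$, a pair taken from Hu and Yu (2025, Appendix B.1). The refined partition consists of singletons. For the coarser partition $\mathcal Q=\{\{w_1,w_3\},\{w_2\}\}$, the graph is a 4-cycle. At $\mathbf w=(0,\tfrac12,0)$ we have

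$$\nabla f_1=(0,1,0),\qquad\nabla f_2=(0,-1,-2).$$

This point is $\mathcal Q$-stationary, with multipliers $(1,0)$ and $(\tfrac12,\tfrac12)$. It is not Pareto stationary, because the two gradients are linearly independent.

Example 2 shows that Remark 2 of Hu and Yu (2025), which extends their theorem to *every* coarser partition, does not hold as stated. The theorem itself is unaffected. The formulation below includes every coarser partition whose graph is still a forest.

## 5 From Blockwise to Pareto Stationarity

We begin with the easy half of the chain, which is Lemma 2 of Hu and Yu. Its hypothesis holds once any variables unused by all objectives are deleted.

**Lemma 1.** *If every $F_j$ is nonempty, then every Pareto optimal point is $\mathcal P$-stationary.*

(Theorem 1 is proved here. The other proofs are in Appendix A.)

The other half uses two elementary facts. A nonempty finite forest has fewer edges than vertices. A homogeneous linear system with fewer equations than unknowns has a nonzero solution.

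**Theorem 1** (Hu and Yu, 2025, Theorem 1). *If $G_{\mathcal P}$ is a forest, then every $\mathcal P$-stationary point is Pareto stationary. In particular, every refined Pareto stationary point is Pareto stationary.*

*Proof.* Let $\mathbf w$ be $\mathcal P$-stationary with multipliers $\boldsymbol\lambda^j$. Consider the homogeneous linear system

$$x_i=t_j\lambda_i^j\qquad(j\in[k],\ i\in F_j)\tag{2}$$

in $(\mathbf x,\mathbf t)\in\mathbb R^m\times\mathbb R^k$. It has one equation per edge and one unknown per vertex of the forest $G_{\mathcal P}$, so it has a nonzero solution. Since $\lambda_i^j\ge0$, we also have $|x_i|=|t_j|\lambda_i^j$, so we may take this solution to be nonnegative. Summing (2) over $i\in F_j$ gives $t_j=\sum_{i\in F_j}x_i$. Hence $\mathbf x\ne\mathbf 0$, and we may scale $(\mathbf x,\mathbf t)$ so that $\mathbf x\in\Delta$. For every block $j$,

$$\sum_{i=1}^m x_i\nabla_jf_i(\mathbf w)=\sum_{i\in F_j}x_i\nabla_jf_i(\mathbf w)=t_j\sum_{i\in F_j}\lambda_i^j\nabla_jf_i(\mathbf w),\tag{3}$$

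which vanishes by (1). Thus $\sum_ix_i\nabla f_i(\mathbf w)=\mathbf 0$. $\square$

The proof never divides by a block multiplier, so zeros need no attention. It uses the graph only through its number of edges, so there is no root to choose and no connectivity to assume. In fact, it proves the conclusion for every partition whose graph has fewer than $m+k$ edges.

Every subgraph of a forest is a forest. We can therefore apply Theorem 1 to just the blocks in which two points differ, which gives the converse of Lemma 1.

**Theorem 2** (Hu and Yu, 2025, Theorem 2). *Let $G_{\mathcal P}$ be a forest, and let each $f_i$ be jointly strictly convex in the blocks on which it depends. If $\mathbf w$ is $\mathcal P$-stationary and $\mathbf f(\mathbf z)\le\mathbf f(\mathbf w)$, then $\mathbf z=\mathbf w$. In particular, $\mathbf w$ is Pareto optimal.*

## 6 Certifying Approximate Stationarity

An algorithm usually stops before it reaches exact stationarity. Suppose every $F_j$ is nonempty. Let $\mathbf d_j(\mathbf w)$ be the point of minimum norm in $\operatorname{conv}\{\nabla_jf_i(\mathbf w):i\in F_j\}$, and let $\mathbf d(\mathbf w)\in\mathbb R^d$ have these vectors as its blocks. The algorithm RP-MGDA of Hu and Yu, with a common step size $\eta$, iterates $\mathbf w\leftarrow\mathbf w-\eta\,\mathbf d(\mathbf w)$ on the refined partition and stops when $\|\mathbf d(\mathbf w)\|$ is small.

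Identity (3) was derived without using (1), so it also applies at such a stopping point.

**Corollary 1.** *If $G_{\mathcal P}$ is a forest and every $F_j$ is nonempty, then for every $\mathbf w$,*

$$\min_{\mathbf x\in\Delta}\Big\|\sum_ix_i\nabla f_i(\mathbf w)\Big\|\le\|\mathbf d(\mathbf w)\|.\tag{4}$$

The left side is the norm of the MGDA direction. A point that passes the stopping test of RP-MGDA therefore passes that of MGDA with the same tolerance. Likewise, any rate for $\|\mathbf d\|$ carries over to the usual stationarity measure, whether or not the iterates converge. The constant in (4) cannot be improved, since equality holds when $m=1$.

## 7 Conclusion and Discussion

We proved that refined Pareto stationarity implies Pareto stationarity by comparing the numbers of edges and vertices of a forest and taking absolute values. The optimality theorem and the approximate version each follow in one further step. For a graph with cycles, a nonzero solution of (2) still certifies Pareto stationarity of a $\mathcal P$-stationary point, although it need not exist. Future work could examine how useful this linear test is on graphs with few cycles.

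## A Proofs Deferred from the Main Text

**Lemma 1.** *If every $F_j$ is nonempty, then every Pareto optimal point is $\mathcal P$-stationary.*

*Proof.* This is the standard common-descent argument, applied to one block. Suppose $\mathbf w$ is not $\mathcal P$-stationary. Then for some $j$, the point $\mathbf g$ of minimum norm in $\operatorname{conv}\{\nabla_jf_i(\mathbf w):i\in F_j\}$ is nonzero. By minimality,

$$\langle\nabla_jf_i(\mathbf w),\mathbf g\rangle\ge\|\mathbf g\|^2>0\qquad(i\in F_j).$$

A small step along $-\mathbf g$ in block $j$ thus strictly decreases every $f_i$ with $i\in F_j$ and leaves the other objectives unchanged. So $\mathbf w$ is not Pareto optimal. $\square$

**Theorem 2.** *Let $G_{\mathcal P}$ be a forest, and let each $f_i$ be jointly strictly convex in the blocks on which it depends. If $\mathbf w$ is $\mathcal P$-stationary and $\mathbf f(\mathbf z)\le\mathbf f(\mathbf w)$, then $\mathbf z=\mathbf w$. In particular, $\mathbf w$ is Pareto optimal.*

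*Proof.* Suppose $\mathbf u=\mathbf z-\mathbf w\ne\mathbf 0$. Put $B=\{j:\mathbf u_{P_j}\ne\mathbf 0\}$ and $N=\bigcup_{j\in B}F_j$. Then $B$ is nonempty, and so is $N$, because each $F_j$ supports a multiplier. For $i\in N$, the points $\mathbf z$ and $\mathbf w$ differ in a block on which $f_i$ depends. Strict convexity gives

$$\sum_{j\in B}\langle\nabla_jf_i(\mathbf w),\mathbf u_{P_j}\rangle=\langle\nabla f_i(\mathbf w),\mathbf u\rangle<f_i(\mathbf z)-f_i(\mathbf w)\le0\qquad(i\in N).\tag{5}$$

Now keep only the objectives in $N$, and freeze the blocks outside $B$ at their values in $\mathbf w$. Each $j\in B$ keeps its set $F_j$, since a strictly convex function is nonconstant on every line. It therefore keeps its multiplier $\boldsymbol\lambda^j$. The graph of this smaller problem is a subgraph of $G_{\mathcal P}$, hence a forest.

Theorem 1 gives weights $x_i\ge0$ for $i\in N$, summing to one, with $\sum_{i\in N}x_i\nabla_jf_i(\mathbf w)=\mathbf 0$ for all $j\in B$. Averaging (5) with these weights yields $0<0$, a contradiction. $\square$

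**Corollary 1.** *If $G_{\mathcal P}$ is a forest and every $F_j$ is nonempty, then (4) holds for every $\mathbf w$.*

*Proof.* Write $\mathbf d_j(\mathbf w)=\sum_{i\in F_j}\lambda_i^j\nabla_jf_i(\mathbf w)$, with $\boldsymbol\lambda^j\in\Delta$ vanishing outside $F_j$. Solve (2) for these multipliers as in the proof of Theorem 1. This gives $\mathbf x\in\Delta$ and $t_j=\sum_{i\in F_j}x_i\in[0,1]$. By (3),

$$\Big\|\sum_ix_i\nabla f_i(\mathbf w)\Big\|^2=\sum_jt_j^2\,\|\mathbf d_j(\mathbf w)\|^2\le\|\mathbf d(\mathbf w)\|^2.\qquad\square$$
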